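# Strict inequalities can force exponentially large semidefinite formulations of evenly convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the size of exact semidefinite formulations of finite-dimensional evenly convex problems and of their c-conjugates. We exhibit an evenly convex cone of dimension $66m$ whose closure is a product of $m$ cones of positive semidefinite matrices of order $11$. The cone is a projection of a spectrahedron, but every such representation contains a matrix inequality of order at least $2^{\lceil m/2\rceil}$, whatever the number of inequalities and auxiliary variables. An exponential bound follows for the positive definite quartic forms that are sums of squares. In the opposite direction, if the epigraph of a proper function on $\mathbb R^n$ has a semidefinite representation of order $\sigma$, we build a formulation of order $O(\sigma^2)$ which satisfies stable strong duality and the closedness-type regularity condition of c-conjugation. In it, one multiplier detects whether a finite infimum is attained.

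**Keywords:** Evenly convex set, c-conjugation, stable strong duality, semidefinite representation, sums of squares.

**Mathematics Subject Classification (2020):** 52A20, 90C22, 90C46, 14P10.

## 1 Introduction

Given a proper function $F:\mathbb R^n\to\overline{\mathbb R}$, consider the family of problems

$$(GP_{x^*})\qquad \text{Inf }\ F(x)+\langle x,x^*\rangle\quad\text{s.t. } x\in\mathbb R^n,$$

indexed by $x^*\in\mathbb R^n$. A *perturbation function* $\Phi:\mathbb R^n\times\Theta\to\overline{\mathbb R}$ with $\Phi(\cdot,0)=F$ provides a dual for each of them. There is *stable strong duality* when all these duals are solvable and have no duality gap.

When strict inequalities occur among the constraints, the natural framework is that of *evenly convex* (e-convex) sets, the intersections of open half-spaces introduced by Fenchel [12]. The corresponding conjugation is the c-conjugation of [18]. Fajardo and Vidal [9] proved that, for proper e-convex $\Phi$, stable strong duality follows from an interior point condition (C1), and also from a closedness-type condition (C2). The second one gives more: it supplies multipliers for every strict linear inequality valid on $\operatorname{dom}F$. This raises the question of how large a formulation must be in order to carry that additional information.

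We answer this question for semidefinite formulations. Ramana [20] showed that semidefinite programs have exact duals of polynomial size (see also [15]). Netzer [19] proved that semidefinite representability survives passing to the relative interior, and more generally the removal of suitably parametrized families of faces. His representations have size linear in that of the data.

Lower bounds have mainly been obtained for closed sets. Those of [1], [10] and [21] concern the order of the largest matrix inequality, and they grow at most linearly with the dimension. Those of [16] concern the total order needed for certain polytopes, and they are exponential in a fractional power of the dimension. Scheiderer [22] found closed convex semialgebraic sets with no representation at all. All these results rest on factorizations of the valid weak inequalities, in the sense of [13]. Since a set and its closure satisfy the same weak inequalities, such factorizations do not measure the cost of the strict ones.

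Our main result is that this cost can be exponential. We give an explicit e-convex cone $C_m$ of dimension $66m$ whose closure is described by $m$ matrix inequalities of order $11$. The cone $C_m$ has semidefinite representations, but each of them contains a matrix inequality of order at least $2^{\lceil m/2\rceil}$. We know of no earlier superpolynomial gap of this kind between a set and its closure.

The paper is organized as follows. Section 2 collects the notation and the known results that we use. In Section 3 we prove that a semidefinite representation of $\operatorname{epi}F$ can be turned, at quadratic cost, into a formulation satisfying (C1) and (C2). Section 4 contains the exponential lower bound and its consequence for (C2). Section 5 applies it to positive definite sums of squares.

## 2 Preliminaries

The spaces of variables and of perturbations are finite-dimensional and are identified with their duals. A function is *e-convex* if its epigraph is e-convex. Let $W=\mathbb R^n\times\mathbb R^n\times\mathbb R$. Following [18], put $c(x,(x^*,y^*,\alpha))=\langle x,x^*\rangle$ if $\langle x,y^*\rangle<\alpha$, and $+\infty$ otherwise. The *c-conjugate* of $f:\mathbb R^n\to\overline{\mathbb R}$ is

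$$f^c(x^*,y^*,\alpha)=\sup_x\{c(x,(x^*,y^*,\alpha))-f(x)\},$$

with $(+\infty)-(+\infty)=-\infty$. For $C\subset\mathbb R^n$ we write

$$C^\#=\{(y^*,\alpha)\mid \langle x,y^*\rangle<\alpha\ \text{ for all }x\in C\}.$$

If $f$ is proper and $f^*$ is its Fenchel conjugate, the definition gives

$$f^c(x^*,y^*,\alpha)=\begin{cases}f^*(x^*)&\text{if }(y^*,\alpha)\in(\operatorname{dom}f)^\#,\\+\infty&\text{otherwise.}\end{cases}\tag{1}$$

The dual of $(GP_{x^*})$ used in [9] is

$$(GD_{x^*})\qquad \text{Sup }\ -\Phi^c((-x^*,u^*),(0,v^*),\alpha)\quad\text{s.t. } u^*,v^*\in\Theta,\ \alpha>0,$$

and weak duality always holds. We use the two regularity conditions in the following form.

(C1) $0\in\operatorname{ri}\Pr_\Theta(\operatorname{dom}\Phi)$.

(C2) $\Pr_{W\times\mathbb R}(\operatorname{epi}\Phi^c)=\operatorname{epi}F^c$.

The inclusion $\subset$ in (C2) is automatic. For proper e-convex $\Phi$, equality is equivalent to the e′-convexity of the projection, which is how (C2) is stated in [9]; see [7, Lemma 5.3] and [8, Section 3].

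We denote by $\mathbb S^k$ the real symmetric matrices of order $k$, with the trace inner product, and by $\mathbb S^k_+$ the positive semidefinite ones. A *pencil* is an affine map $M$ with symmetric matrix values. It is *strictly feasible* if some $M(u)$ is positive definite.

**Definition 2.1** *A semidefinite representation of type $(\sigma,s)$ of a nonempty set $C$ is an equality $C=\pi(S)$, where $\pi$ is affine, $S=\{u\mid M(u)\succeq0\}$, and $M$ is a block diagonal pencil of order at most $\sigma$ whose blocks have order at most $s$. The least possible $s\ge 1$, with $\sigma$ unrestricted, is the semidefinite extension degree $\operatorname{sxdeg}C$ of [1]. It is $+\infty$ if there is no representation.*

Affine images and nonempty affine preimages of $C$ have representations of the same type. Products and intersections are represented by joining the blocks. A constraint $\beta>0$ can be written $\left(\begin{smallmatrix}\beta&1\\1&\beta'\end{smallmatrix}\right)\succeq0$ with a new variable $\beta'$.

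A representation can be made strictly feasible without changing its type. Indeed, if $u^0\in\operatorname{ri}S$, then $\ker M(u^0)\subset\ker M(u)$ on $\operatorname{aff}S$. We restrict $u$ to $\operatorname{aff}S$ and compress each block to the orthogonal complement of its kernel at $u^0$. We may also add constant blocks equal to $1$, so that the order is exactly $\sigma$.

We will use the following known facts.

(F1) If $M$ is strictly feasible and the affine function $\ell$ is nonnegative on $S$, then $\ell=\langle B,M\rangle+\beta$ for some $\beta\ge0$ and some $B\succeq0$ with the block structure of $M$ ([3]).

(F2) A semialgebraic set-valued map with nonempty values has a semialgebraic selection. A semialgebraic map on an open ball is analytic on some smaller open ball ([4], [6]).

(F3) Expansion at $0^+$ embeds the $\mathbb R$-algebra of germs of semialgebraic functions of $\delta>0$ into the field of Puiseux series $\mathbb K=\bigcup_{q\ge1}\mathbb R((\delta^{1/q}))$ ([2]).

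(F4) For all $n,d$ there is $D$ such that, for every real polynomial $f$ in $n$ variables of degree at most $2d$ with no real zero, $hf-1$ is a sum of squares for some polynomial $h$ of degree at most $2D$ ([17]).

## 3 Stable strong duality

Strict feasibility gives multipliers for weak inequalities, but these multipliers need not reveal that an inequality is strict.

**Example 3.1** Let $M(x,y)=\left(\begin{smallmatrix}x&1\\1&y\end{smallmatrix}\right)$. Then $x>0$ on $S$ and $\inf_S x=0$. Hence every identity $x=\langle B,M\rangle+\beta$ as in (F1) has $\beta=0$.

The following lemma is a form of facial reduction ([5], [20]). We include its proof because we need the block structure.

**Lemma 3.1** *Let $M$ be a block diagonal pencil of order $\sigma$, let $r=\sigma+1$, and let $\ell$ be an affine function with no zero on $S=\{u\mid M(u)\succeq 0\}$. There are square matrices $P_1,\dots,P_r$, with the block structure of $M$, such that*

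$$\operatorname{tr}(P_i^TMP_i)\in L_i\quad(i<r),\qquad 1+\operatorname{tr}(P_r^TMP_r)\in L_r.\tag{2}$$

*Here $L_i$ is the space of affine functions spanned by $\ell$ and the entries of $MP_k$, $k<i$.*

**Proof.** Suppose $P_1,\dots,P_{i-1}$ have been found. Let $V$ be the sum of their ranges and $E$ the common zero set of $L_i$. If $E=\emptyset$, then $1\in L_i$, and we stop with $P_i=0$.

Otherwise, let $\mathbb S_V$ be the space of symmetric matrices with the block structure of $M$ that vanish on $V$. Since $V$ splits along the blocks, the positive semidefinite cone of $\mathbb S_V$ is self-dual in $\mathbb S_V$. The affine set $M(E)\subset\mathbb S_V$ misses this cone, because $\ell=0$ on $E$. Separation gives a nonzero $B\succeq0$ in $\mathbb S_V$ with $\langle B,M\rangle\le0$ on $E$. Thus $\langle B,M\rangle$ equals a constant $-\beta\le0$ on $E$, and $\beta+\langle B,M\rangle\in L_i$.

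If $\beta>0$, we stop with $P_i=(B/\beta)^{1/2}$. If $\beta=0$, we take $P_i=B^{1/2}$ and continue, and $\dim V$ increases. The process therefore stops within $r$ steps. Inserting zero matrices at the beginning makes its length exactly $r$. ■

Now let $M(u)=M_0+\sum_k u_kM_k$ be strictly feasible, of order $\sigma$ and with blocks of order at most $s$. Put $r=\sigma+1$ and, for $\bar u=(u_0,u)$,

$$H(\bar u)=\operatorname{diag}\Big(u_0M_0+\sum_ku_kM_k,\ u_0\Big).$$

We introduce the variable $w=(u,\bar u^1,\dots,\bar u^r)$, write $\bar u^0=(1,u)$, and let $\eta(w)$ be the first coordinate of $\bar u^r$. Let $N(w)$ be the direct sum of $H(\bar u^r)$ and the matrices

$$\begin{pmatrix}H(\bar u^{j-1})&H(\bar u^j)\\H(\bar u^j)&\eta(w)I\end{pmatrix},\qquad j=1,\dots,r.$$

The pencil $N$ has order $\nu=(\sigma+1)(2\sigma+3)$. After a permutation, its blocks have order at most $2s$. When $\eta=\eta(w)>0$, the displayed matrices are positive semidefinite if and only if

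$$H(\bar u^j)^2\preceq\eta H(\bar u^{j-1}),\qquad j=1,\dots,r.\tag{3}$$

This repeated squaring compensates for the square root lost at each step of facial reduction, a loss known from Sturm's error bounds [23].

**Proposition 3.1** *The pencil $N$ is strictly feasible, and $S$ is the projection of $\{w\mid N(w)\succeq0,\ \eta(w)>0\}$. An affine function $\ell$ is nonnegative on $S$ if and only if*

$$\ell(u)=\langle B,N(w)\rangle+\beta\eta(w)\quad\text{for all }w,\tag{4}$$

*for some $\beta\ge0$ and some $B\succeq0$ with the block structure of $N$. It is positive on $S$ if and only if (4) holds with some such $B$ and some $\beta>0$.*

**Proof.** Clearly $N(w)\succeq0$ implies $u\in S$. Given $u\in S$, write $H_0=H(\bar u^0)$, take $h$ greater than its largest eigenvalue, and set

$$\eta=h^{1-2^r},\qquad \bar u^j=\eta\,h^{2^{r-j}-1}\,\bar u^0.$$

Then $\eta(w)=\eta$, and $\eta H(\bar u^{j-1})-H(\bar u^j)^2$ is a positive multiple of $hH_0-H_0^2$. So $N(w)\succeq0$, and $N(w)\succ0$ if $M(u)\succ0$. This proves the first assertion, and with it both "if" parts.

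If $\ell\ge0$ on $S$, then (F1) applied to $N$ gives (4) with $\beta=0$. The constant in (F1) is absorbed in $B$, since $N$ has a diagonal entry equal to $1$.

Suppose that $\ell>0$ on $S$. By (F1) there is a matrix $\tilde P_0$ with $\ell(u)=\operatorname{tr}(\tilde P_0^TH(1,u)\tilde P_0)$. Take $P_1,\dots,P_r$ from Lemma 3.1. Put $\tilde P_i=\operatorname{diag}(P_i,0)$ for $0<i<r$, $\tilde P_r=\operatorname{diag}(P_r,1)$, and

$$Q_i=(\tilde P_0\,|\cdots|\,\tilde P_i),\qquad\psi_i(\bar u)=\operatorname{tr}(Q_i^TH(\bar u)Q_i).$$

Homogenizing (2), we see that $\psi_i$ is a linear combination of the entries of $HQ_{i-1}$, for $1\le i\le r$. Hence there is $b\ge1$ such that

$$\psi_i(\bar u)^2\le b\operatorname{tr}(Q_{i-1}^TH(\bar u)^2Q_{i-1})\quad\text{for all }\bar u\text{ and }1\le i\le r.$$

Let $N(w)\succeq0$ and $\eta=\eta(w)>0$, and put $d_i=\psi_i(\bar u^i)/\eta$. By (3), $d_i^2\le b\,d_{i-1}$. Also $d_r\ge1$, because $H(\bar u^r)\succeq0$. Therefore $d_0\ge\beta:=b^{1-2^r}$, that is,

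$$\ell(u)\ge\beta\eta(w).$$

This inequality also holds when $N(w)\succeq0$ and $\eta(w)=0$. Applying (F1) to $\ell-\beta\eta$ gives (4). ■

Let $F$ be proper, and suppose that $\operatorname{epi}F$ has a representation of type $(\sigma,s)$. We take it strictly feasible and write $\pi(u)=(x(u),\rho(u))$. For $U$ symmetric with the block structure of $N$, and $b\in\mathbb R$, define

$$\Phi(x,(U,b))=\inf\{\rho(u)\mid x(u)=x,\ N(w)+U\succeq0,\ \eta(w)+b>0\}.\tag{5}$$

This is the usual Lagrange perturbation of the new constraints. We neither claim nor need that it is e-convex.

**Theorem 3.1** *The function (5) is a proper convex perturbation function for $F$. It satisfies (C1) and (C2), and stable strong duality holds. If the value of $(GP_{x^*})$ is finite, then it is not attained if and only if $(GD_{x^*})$ has an optimal solution with $u^*=-(B,\beta)$ and $\beta>0$.*

**Proof.** Convexity is clear, and Proposition 3.1 gives $\Phi(\cdot,0)=F$ and (C1). For $B\succeq0$ and $\beta\ge0$, a direct computation gives

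$$\Phi^*(x^*,-(B,\beta))=\sup_w\{\langle x(u),x^*\rangle-\rho(u)+\langle B,N(w)\rangle+\beta\eta(w)\}.\tag{6}$$

For all other $(B,\beta)$ the value is $+\infty$.

Let $(x^*,y^*,\alpha,\lambda)\in\operatorname{epi}F^c$. This set is nonempty, since $F$ has an affine minorant. By (1), the function $\rho(u)-\langle x(u),x^*\rangle+\lambda$ is nonnegative on $S$, and $\alpha-\langle x(u),y^*\rangle$ is positive on $S$. Let $(B_1,\beta_1)$ and $(B_2,\beta_2)$ be their multipliers in (4), with $\beta_2>0$.

By (6), $\Phi^*(x^*,-(B_1,\beta_1))\le\lambda$, so in particular $\Phi$ is proper. If $(x,(U,b))\in\operatorname{dom}\Phi$ and $w$ is feasible in (5), then

$$\alpha-\langle x,y^*\rangle+\langle B_2,U\rangle+\beta_2b=\langle B_2,N(w)+U\rangle+\beta_2(\eta(w)+b)>0.$$

Now (1) gives $\Phi^c((x^*,-(B_1,\beta_1)),(y^*,-(B_2,\beta_2)),\alpha)\le\lambda$, which proves (C2).

Let $v$ be the value of $(GP_{x^*})$. If $v=-\infty$, strong duality follows from weak duality. Otherwise it follows from (C2) at the point $(-x^*,0,1,-v)$. In the latter case, by (1) and (6), $u^*=-(B,\beta)$ is part of a dual optimal solution exactly when $B\succeq0$, $\beta\ge 0$ and (4) holds for $\ell(u)=\rho(u)+\langle x(u),x^*\rangle-v$. The value $v$ is not attained exactly when this $\ell$ is positive on $S$, so Proposition 3.1 finishes the proof. ■

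**Corollary 3.1** *If $C\subset\mathbb R^n$ has a representation of type $(\sigma,s)$, then $C^\#$ has one of type $(\nu+2,2s)$. For every nonempty e-convex set $C\subset\mathbb R^n$,*

$$\tfrac12\operatorname{sxdeg}C\le\operatorname{sxdeg}C^\#\le2\operatorname{sxdeg}C.$$

**Proof.** For $\ell=\alpha-\langle\pi(\cdot),y^*\rangle$, identity (4) is a finite linear system in $(y^*,\alpha,B,\beta)$. Together with $B\succeq0$ and $\beta>0$, it represents $C^\#$. If $C$ is e-convex, then $C=\{x\mid((x,-1),0)\in(C^\#)^\#\}$, and we apply the first part to $C^\#$. ■

## 4 Semi-infinite Problem

Fix $m\ge1$. For $z=(p_0,\dots,p_m,t_1,\dots,t_m)\in\mathbb R^{2m+1}$ and $1\le j\le m$, let $v_j(z)\in\mathbb R^{11}$ be the vector of the monomials

$$p_j,\qquad t_j^k,\qquad p_{j-1}t_j^k\qquad(0\le k\le4).$$

For $X=(X_1,\dots,X_m)\in(\mathbb S^{11})^m$ put $f_X(z)=\sum_jv_j(z)^TX_jv_j(z)$, and define

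$$C_m=\{X\in(\mathbb S_+^{11})^m\mid f_X(z)>0\ \text{ for all }z\in\mathbb R^{2m+1}\}.$$

This cone is the intersection of a closed convex cone with open half-spaces, so it is e-convex. It contains every tuple of positive definite matrices, so $\operatorname{cl}C_m=(\mathbb S^{11}_+)^m$. The next lemma shows that $\operatorname{sxdeg}C_m$ is finite.

**Lemma 4.1** *For all $n,d$, the sums of squares in $n$ variables of degree at most $2d$ with no real zero form a set with a semidefinite representation.*

**Proof.** Let $f$ belong to this set, and take $D$ and $h$ from (F4). The polynomial $g=(1+\|z\|^2)^D$ has a positive definite Gram matrix in the monomials of degree at most $D$. Hence $\lambda g-h$ is a sum of squares for large $\lambda$, and so is

$$\lambda gf-1=(\lambda g-h)f+(hf-1).$$

The set therefore consists of the sums of squares $f$ of degree at most $2d$ for which $gf-\varepsilon$ is a sum of squares for some $\varepsilon>0$. Gram matrices turn this description into a semidefinite representation. ■

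For the lower bound, we place a system of equations with no real solution at an infinitesimal scale around a point where the multipliers of Lemma 3.1 are analytic in $z$. Rescaling at a generic point is an idea of Scheiderer [22], also used in [11]. The difficulty here is that the multipliers must be controlled modulo the equations, where arbitrarily many Taylor terms may cancel. Lemma 4.3 provides this control.

Let

$$\mathcal A=\mathbb R[\tau_1,\dots,\tau_m]\big/\big((\tau_1\cdots\tau_m)^4+1\big),\qquad \xi_j=(\tau_1\cdots\tau_j)^4\in\mathcal A.$$

Then $\xi_0=1$, $\xi_m=-1$, and every $\tau_j$ is a unit. Let $\mathcal E\subset\mathcal A$ be the real span of the monomials $\tau^\alpha$, $\alpha\in\mathbb Z^m$, in which fewer than $m/2$ exponents are not multiples of $4$.

We write $\mathcal B=\bigcup_q\mathcal A((\delta^{1/q}))$, which is a $\mathbb K$-algebra. The *leading coefficient* of a nonzero element of $\mathcal B$ is the coefficient of its lowest power of $\delta$. Let $\mathcal P\subset\mathcal B$ consist of $0$ and the elements whose leading coefficient lies in $\mathcal E$. Note that $1\in\mathcal P$.

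The following leading term argument is of the kind used to distinguish quadratic modules from preorderings; compare [14].

**Lemma 4.2** *If $G_1,\dots,G_k\in\mathcal P$ and $\sum_iG_i^2=0$, then every $G_i$ is zero.*

**Proof.** By looking at the lowest power of $\delta$, it suffices to show that $\sum_ig_i^2\ne0$ for any nonempty finite family of nonzero $g_i\in\mathcal E$.

Let $\mathbf 1=(1,\dots,1)$. The algebra $\mathcal A$ is graded by the group $\mathbb Z^m/\mathbb Z\mathbf 1\cong\mathbb Z^{m-1}$, which we order lexicographically. Suppose that $\alpha$ and $\alpha+h\mathbf 1$ both have fewer than $m/2$ coordinates not divisible by $4$. Then for some $j$ both $\alpha_j$ and $\alpha_j+h$ are divisible by $4$. Hence $4\mid h$ and $\tau^{\alpha+h\mathbf 1}=\pm\tau^\alpha$. Thus each nonzero homogeneous component of $\mathcal E$ is spanned by a single monomial.

Take the largest degree occurring in the $g_i$, and write their components of that degree as $c_i\tau^\alpha$ with $c_i\in\mathbb R$. The component of $\sum_ig_i^2$ of twice that degree is $(\sum_ic_i^2)\tau^{2\alpha}$, which is not zero. ■

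Let $\Omega\subset\mathbb R^{2m+1}$ be an open ball, and let $\mathcal O$ be the integral domain of real analytic functions on $\Omega$. Fix a point $a=(a'_0,\dots,a'_m,a''_1,\dots,a''_m)\in\Omega$ and positive integers $\gamma_1,\dots,\gamma_m$. For $g\in\mathcal O$, let $\hat g\in\mathcal A[[\delta]]$ be obtained from the Taylor series of $g$ at $a$ by the substitution

$$p_j-a'_j=\delta\xi_j,\qquad t_j-a''_j=\delta^{\gamma_j}\tau_j.\tag{7}$$

The map $g\mapsto\hat g$ is a homomorphism of $\mathbb R$-algebras.

**Lemma 4.3** *Let $\mathcal G_1,\dots,\mathcal G_L$ be subsets of $\mathcal O$, each with fewer than $2^{\lceil m/2\rceil}$ elements. Then $a$ and $\gamma$ can be chosen so that, for every $l$, the $\mathbb K$-span of $\{\hat g\mid g\in\mathcal G_l\}$ is contained in $\mathcal P$.*

**Proof.** *Step 1: a relation on the vertices of a box.* Fix $l$ and a set $J\subset\{1,\dots,m\}$ with $|J|=\lceil m/2\rceil$. Let $e=(e_j)_{j\in J}$ be indeterminates. For $I\subset J$ and $g\in\mathcal O$, put

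$$T_Ig=\sum_{\kappa\in\mathbb N^I}\frac{\partial_t^\kappa g}{\kappa!}\,e^\kappa\in\mathcal O[[e]].$$

This is the formal translate of $g$ by $e_j$ in each coordinate $t_j$, $j\in I$. The $2^{|J|}$ vectors $(T_Ig)_{g\in\mathcal G_l}$ have fewer than $2^{|J|}$ coordinates, and $\mathcal O[[e]]$ is an integral domain. Hence there are $\lambda_I\in\mathcal O[[e]]$, not all zero, with

$$\sum_{I\subset J}\lambda_I\,T_Ig=0\qquad\text{for all }g\in\mathcal G_l.\tag{8}$$

Write $\lambda_I=\sum_\kappa\lambda_{I,\kappa}e^\kappa$. Let $\Lambda\subset\mathbb N^J\subset\mathbb N^m$ be the set of $\kappa$ for which some $\lambda_{I,\kappa}$ is nonzero.

*Step 2: choice of $\gamma$ and $a$.* There are finitely many pairs $(l,J)$. By Dickson's lemma, each $\Lambda$ has finitely many minimal elements for the coordinatewise order. Choose $\gamma$, with positive integer coordinates, so that $\kappa\mapsto\langle\gamma,\kappa\rangle$ is injective on the finite set of all these minimal elements. Then $\langle\gamma,\cdot\rangle$ has a unique minimizer $\kappa^0$ on each $\Lambda$.

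Since $\mathcal O$ is an integral domain, we can choose $a\in\Omega$ such that, for every pair $(l,J)$, the real numbers $r_I=\lambda_{I,\kappa^0}(a)$ are not all zero.

*Step 3: leading coefficients.* Let $G\neq 0$ be in the $\mathbb K$-span of $\{\hat g\mid g\in\mathcal G_l\}$, and let $f\in\mathcal A$ be its leading coefficient. Fix $J$ as above and $\omega\in\{\mathrm i,-1\}^J$, where $\mathrm i^2=-1$.

For $I\subset J$, let $\varphi_I$ be the automorphism of $\mathcal A_{\mathbb C}=\mathcal A\otimes\mathbb C$ which multiplies $\tau_j$ by $\omega_j$ for $j\in I$ and fixes the other $\tau_j$. Since $\omega_j^4=1$, it is well defined and fixes every $\xi_j$. We let it act on series coefficientwise.

Extend (7) to a homomorphism $\mathcal O[[e]]\to\mathcal A_{\mathbb C}[[\delta]]$ by

$$e_j\mapsto(\omega_j-1)\tau_j\delta^{\gamma_j}.$$

By Taylor's formula, it sends $T_Ig$ to $\varphi_I(\hat g)$. By Step 2, it sends $\lambda_I$ to a series

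$$\hat\lambda_I=r_I\,\theta\,\delta^{\langle\gamma,\kappa^0\rangle}+\text{higher powers of }\delta,\qquad \theta=\prod_{j\in J}\big((\omega_j-1)\tau_j\big)^{\kappa^0_j}.$$

Here $\theta$ is a unit that does not depend on $I$. From (8) and $\mathbb K$-linearity we get $\sum_I\hat\lambda_I\varphi_I(G)=0$. Taking the coefficient of the lowest possible power of $\delta$ and cancelling $\theta$, we obtain

$$\sum_{I\subset J}r_I\,\varphi_I(f)=0.\tag{9}$$

The algebra $\mathcal A$ is also graded by $(\mathbb Z/4\mathbb Z)^m$. Suppose that $f$ has a nonzero component of degree $\alpha$ for this grading. Then (9) gives

$$\sum_{I\subset J}r_I\prod_{j\in I}\omega_j^{\alpha_j}=0\qquad\text{for all }\omega\in\{\mathrm i,-1\}^J.$$

If $\alpha_j\neq0$, then $\mathrm i^{\alpha_j}\ne(-1)^{\alpha_j}$. So, if $\alpha_j\ne0$ for all $j\in J$, the nonzero multi-affine polynomial $\sum_Ir_I\prod_{j\in I}y_j$ would vanish on a product of two-point sets, which is impossible.

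As $J$ was arbitrary, $\alpha$ has at most $\lceil m/2\rceil-1<m/2$ nonzero coordinates. Hence $f\in\mathcal E$. ■

We state the main result for a family of sets that includes $C_m$ and its normalization.

**Theorem 4.1** *Let $D\subset(\mathbb S^{11})^m$ be a convex set containing a positive multiple of every element of $C_m$. Suppose there is an open ball $\Omega_0\subset\mathbb R^{2m+1}$ such that $f_X(z)>0$ for all $X\in D$ and $z\in\Omega_0$. Then*

$$\operatorname{sxdeg}D\ge2^{\lceil m/2\rceil}.$$

*In particular, $2^{\lceil m/2\rceil}\le\operatorname{sxdeg}C_m<+\infty$, whereas $\operatorname{sxdeg}(\operatorname{cl}C_m)\le11$.*

**Proof.** Suppose that $D=\pi(S)$ is a representation with pencil $M$ and blocks of order at most $s<2^{\lceil m/2\rceil}$.

For $z\in\Omega_0$, the affine function $\ell_z(u)=f_{\pi(u)}(z)$ is positive on $S$. Lemma 3.1 provides matrices $P_1(z),\dots,P_r(z)$, together with real coefficients expressing the memberships (2). These data are subject to semialgebraic conditions. By (F2), we can choose them all as analytic functions of $z$ on a ball $\Omega\subset\Omega_0$.

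Each column of each $P_i(z)$ has at most $s$ entries that are not identically zero. Apply Lemma 4.3 with one set $\mathcal G_l$ for each such column, and fix the resulting $a$ and $\gamma$.

For real $\delta>0$, put $\tilde p_j=(p_j-a'_j)/\delta$ and $\tilde t_j=(t_j-a''_j)/\delta^{\gamma_j}$. Consider the polynomials in $z$

$$q_0=\tilde p_0-1,\qquad q_j=\tilde p_j-\tilde p_{j-1}\tilde t_j^{\,4}\quad(1\le j\le m),\qquad q_{m+1}=\tilde p_m+1.$$

They have no common real zero, since at such a zero $(\tilde t_1\cdots\tilde t_m)^4=-1$. Each of them is a linear combination of the entries of a single $v_j(z)$. Hence there is $X(\delta)\in C_m$, whose entries are Laurent polynomials in $\delta$, with

$$f_{X(\delta)}=q_0^2+\dots+q_{m+1}^2.\tag{10}$$

By hypothesis and (F2), there are semialgebraic functions $u(\delta)\in S$ and $\mu(\delta)>0$ with $\pi(u(\delta))=\mu(\delta)X(\delta)$. The matrix $R(\delta)=M(u(\delta))^{1/2}$ is semialgebraic too. By (F3), we regard all of them as having entries in $\mathbb K$.

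The memberships (2) are identities between affine functions of $u$ with coefficients in $\mathcal O$. Apply $g\mapsto\hat g$ to the coefficients and substitute $u=u(\delta)$. This gives identities in $\mathcal B$, in which $M$ becomes $R^2$. The function $\ell_z(u)$ becomes $0$, by (10), because (7) sends every $q_j$ to $0$.

Let $\Sigma_i$ be the sum of the squares of the entries of $R\hat P_i$. The identities say the following:

- for $i<r$, $\Sigma_i$ is a $\mathcal B$-linear combination of the entries of $R^2\hat P_k$, $k<i$;
- $1+\Sigma_r$ is a $\mathcal B$-linear combination of the entries of $R^2\hat P_k$, $k<r$.

Every entry of $R\hat P_i$ is a $\mathbb K$-linear combination of the entries of one column of $\hat P_i$, so it belongs to $\mathcal P$. Lemma 4.2 and induction on $i$ give $R\hat P_i=0$ for all $i<r$. Then $1+\Sigma_r=0$. This contradicts Lemma 4.2, since $1\in\mathcal P$. ■

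To see what this means for duality, let $A_m=\{X\in C_m\mid\sum_j\operatorname{tr}X_j=1\}$, and let $F_m$ be its indicator function. The linearly perturbed problems are

$$(P_Y)\qquad\text{Inf }\sum_j\langle X_j,Y_j\rangle\quad\text{s.t. }X_j\succeq0,\ \ \sum_j\operatorname{tr}X_j=1,\ \ f_X(z)>0\ \ (z\in\mathbb R^{2m+1}).$$

Perturbing the right-hand side of the trace constraint gives an e-convex perturbation function satisfying (C1). Stable strong duality holds, and the dual problems reduce to

$$\text{Sup }\lambda\quad\text{s.t. }Y_j\succeq\lambda I,\quad j=1,\dots,m.$$

Thus matrices of order $11$ suffice for all the optimal values. They do not suffice for the strict inequalities.

**Corollary 4.1** *We have $\operatorname{sxdeg}(\operatorname{epi}F_m^*)\le11$ and $\operatorname{sxdeg}(\operatorname{epi}F_m^c)\ge2^{\lceil m/2\rceil-1}$. Every perturbation function $\Phi$ for $F_m$ with finite-dimensional $\Theta$ which satisfies (C2) has $\operatorname{sxdeg}(\operatorname{epi}\Phi^c)\ge2^{\lceil m/2\rceil-1}$.*

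**Proof.** The first bound holds because $F_m^*(Y)$ is the largest eigenvalue among those of the $Y_j$. Theorem 4.1 applies to the e-convex set $A_m$, so Corollary 3.1 gives $\operatorname{sxdeg}A_m^\#\ge2^{\lceil m/2\rceil-1}$. By (1), $A_m^\#$ is a projection of $\operatorname{epi}F_m^c$. Under (C2), the latter is a projection of $\operatorname{epi}\Phi^c$. ■

## 5 Positive Definite Sums of Squares

Let $\mathcal Q_n$ be the set of quartic forms in $n$ real variables that are sums of squares and are positive outside the origin. It is e-convex. Its closure is the cone of all quartic forms that are sums of squares, which is represented by one Gram matrix of order $n(n+1)/2$.

**Theorem 5.1** *Let $n\ge12$ and $m=\lfloor(n-3)/9\rfloor$. Then $2^{\lceil m/2\rceil}\le\operatorname{sxdeg}\mathcal Q_n<+\infty$.*

**Proof.** A form $g\in\operatorname{cl}\mathcal Q_n$ belongs to $\mathcal Q_n$ exactly when $g(y)+(\|y\|^2-1)^2$ has no real zero. So finiteness follows from Lemma 4.1.

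Let $\mathcal M$ be the set of the $9m+1$ nonconstant monomials occurring in $v_1,\dots,v_m$. Each $\mu\in\mathcal M$ of degree at least two factors as $\mu=\mu'\mu''$ with $\mu',\mu''\in\mathcal M$, and we fix one such factorization. Name the $n$ variables $y_1$, $y_\mu$ $(\mu\in\mathcal M)$, $y_*$ and $y'_1,\dots,y'_{n-9m-3}$. Put

$$g_0=\Big(y_*^2+\sum_{\mu}y_\mu^2-y_1^2\Big)^2+\sum_{\deg\mu\ge2}(y_1y_\mu-y_{\mu'}y_{\mu''})^2+\sum_i(y'_i)^4.$$

Let $\tilde v_j(y)$ be obtained from $v_j$ by replacing $1$ with $y_1$ and each $\mu$ with $y_\mu$. Define

$$g_X=g_0+y_1^2\sum_j\tilde v_j(y)^TX_j\tilde v_j(y).$$

The set $T=\{z\mid\sum_\mu\mu(z)^2\le1\}$ is a neighborhood of the origin. The nonzero real zeros of $g_0$ are exactly the nonzero multiples of the points with

$$y_1=1,\qquad y_\mu=\mu(z),\qquad y_*^2=1-\sum_\mu\mu(z)^2,\qquad y'=0\qquad(z\in T).$$

At such a point, $g_X$ takes the value $f_X(z)$.

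It follows that the set $D=\{X\mid g_X\in\mathcal Q_n\}$ contains $C_m$, and that $f_X>0$ on $T$ for every $X\in D$. Since $D$ is an affine preimage of $\mathcal Q_n$, Theorem 4.1 gives the lower bound. ■

Our lower bounds concern exact representations, and we have not matched them from above: the upper bounds of Lemma 4.1 depend on the much larger degree bounds of [17]. It remains open whether $C_m$ and $\mathcal Q_n$ have representations of singly exponential order.
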